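\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Ts}{\bm{\theta}^*}
\newcommand{\Sh}{\widehat{\bm{\Sigma}}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Universal model selection in linear contextual bandits:\\
a short proof without covariance concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model selection between a multi-armed bandit and a $d$-dimensional linear
contextual bandit is possible without any feature diversity condition. The
main theorem of Muthukumar and Krishnamurthy states that their algorithm
\textsc{ModCB.U} has regret $\Ot(T^{5/6})$ on the former and
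$\Ot(d^{1/6}T^{5/6})$ on the latter. We give a short, self-contained proof.
Conditionally on the contexts, the test statistic is a quadratic form built
from a contraction of rank at most $d$, and it can be analyzed without
comparing the sample covariance to the population covariance. The resulting
bound has no inverse dependence on the eigenvalue threshold. Retuning the
algorithm therefore improves the rates to $\Ot(T^{3/4})$ and
$\Ot(d^{1/4}T^{3/4})$.
\end{abstract}

\section{Introduction}

In a \emph{contextual bandit} (CB) problem, a learner repeatedly observes side
information and chooses one of $K$ arms. It may not know whether the side
information matters. If it does not, a multi-armed bandit (MAB) algorithm has
regret independent of the dimension $d$ of the contexts. If it does, a MAB
algorithm can have regret linear in the horizon $T$. Foster, Krishnamurthy and
Luo~\cite{FKL19,FKL20} asked for algorithms that adapt to the right model. For
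these two models, with $K$ regarded as a constant, the question is as follows.

\begin{center}
\emph{\textbf{Objective.} For some $\alpha\in(0,1/2]$, does one algorithm have
regret $\Ot(T^{1-\alpha})$ on every MAB instance and
$\Ot(d^{\alpha}T^{1-\alpha})$ on every linear CB instance?}
\end{center}

The first positive answers assumed \emph{feature diversity}, that is, a lower
bound on the eigenvalues of a context covariance matrix. Muthukumar and
Krishnamurthy~\cite[Theorem~1]{MK} gave a \emph{universal} answer, with
$\alpha=1/6$ for arbitrary iid sub-Gaussian contexts. Their algorithm,
\textsc{ModCB.U}, raises the small eigenvalues of the sample covariance to a
level $\gamma$ before inverting it.

Their proof shows that the test statistic estimates a population quantity. It
uses operator-norm concentration of the sample covariance, perturbation bounds
for thresholding and for inversion, and a bound on the thresholding bias. It
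also imports from~\cite{FKL19} a tail bound for U-statistics of
sub-exponential vectors, a bias computation, and the regret analysis. We show
that the population quantity can be left out of the argument.

\subsection{Our contributions}

\begin{itemize}
\item We prove the universal guarantee for \textsc{ModCB.U} with its original
estimator, eigenvalue threshold and exploration schedule
(Corollary~\ref{cor:rates}(a)). As in~\cite{MK}, the rejection level of the
test comes from the analysis. Ours is explicit, and
Section~\ref{sec:alg} compares the two. The proof uses scalar sub-Gaussian
bounds and the Jensen and Cauchy--Schwarz inequalities. It needs no matrix
concentration, no matrix perturbation, and no lemma from~\cite{MK}
or~\cite{FKL19}.
\item With other parameter values, the same proof meets the objective with
$\alpha=1/4$ (Corollary~\ref{cor:rates}(b)).
\end{itemize}

\subsection{Related work}

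\paragraph{Corralling approaches.}
A master algorithm can allocate rounds among base
learners~\cite{ALNS,Pac}. This works in great generality, but the known rates
do not have the form in the objective; see the discussion in~\cite{MK}. For
general policy classes the objective is unattainable~\cite{MZ}.

\paragraph{Statistical approaches.}
Testing for misspecification gives $\alpha=1/2$ when every arm has diverse
features~\cite{OSOM}, and $\alpha=1/3$ when the features are diverse on
average over arms~\cite{FKL19}. The statistic studied here is that
of~\cite{FKL19}, which builds on~\cite{Dicker,KV}, with the thresholding
introduced in~\cite{MK}. Lee et al.~\cite{Lee} improve the dependence on $K$
under an eigenvalue assumption. We know of no proof of the universal guarantee
other than that of~\cite{MK}.

\paragraph{Fixed-design tests.}
Treating the design as fixed and testing with a hat matrix whose diagonal is
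deleted is an established idea in econometrics. It underlies the jackknifed
Anderson--Rubin test~\cite{CMS,MS} and its ridge version~\cite{DKM}, which are
analyzed asymptotically. Our observation is that the statistic of
\textsc{ModCB.U} has this form if the design consists of \emph{all} contexts
and the unobserved rewards are replaced by zeros. Our concentration lemma is a
weak block form of the Hanson--Wright inequality, and its proof follows the
decoupling argument of Rudelson and Vershynin~\cite{RV}.

\section{Setup}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, and let $\bm e_i$ be the $i$th standard basis vector
of $\R^K$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$,
$\|\cdot\|_{\mathsf{op}}$ and $\|\cdot\|_F$. A random vector $\bm z$ has
\emph{variance proxy} $\sigma^2$ if
$\E e^{\ip{\bm u,\bm z}}\le e^{\sigma^2\|\bm u\|^2/2}$ for all $\bm u$. In the
scalar case this gives $\Pr(|z|>\sigma\sqrt{2L})\le2e^{-L}$. The symbol
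$\lesssim$ hides absolute constants, and $\Ot$ also hides powers of $K$ and
logarithms. We fix $T>K\ge2$ and $\delta\in(0,1)$, and set
\[
L:=\log(28KT/\delta)\ \ge\ 3+\log T,\qquad \beta:=36KL^2\sqrt d .
\]

\subsection{The bandit-vs-contextual bandit problem}

We work in the model of~\cite{MK}. In round $s$ the learner sees contexts
$\bm x_{1,s},\dots,\bm x_{K,s}\in\R^d$, chooses an arm $A_s$, and observes
$G_{A_s,s}$, where
\[
G_{i,s}=\mu_i+f_{i,s}+W_{i,s},\qquad f_{i,s}:=\ip{\bm x_{i,s},\Ts}.
\]
\begin{itemize}
\item The unknown parameters satisfy $|\mu_i|\le1$ and $\|\Ts\|\le1$.
\item The tuples $(\bm x_{i,s})_{i\in[K]}$ are iid over rounds, and each
$\bm x_{i,s}$ is centered with variance proxy $1$. Contexts within a round may
be dependent, and their covariances may be singular.
\item The noise variables $W_{i,s}$ are iid, independent of the contexts, and
centered with variance proxy $1$.
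\end{itemize}
MAB instances are those with $\Ts=\bm0$. With $\mu^*:=\max_i\mu_i$, the
pseudo-regrets for the simple and complex models are
\[
R_T^S:=\sum_{s\le T}(\mu^*-\mu_{A_s}),\qquad
R_T^C:=\sum_{s\le T}\Big(\max_i(\mu_i+f_{i,s})-\mu_{A_s}-f_{A_s,s}\Big).
\]

\subsection{The algorithm and its test}\label{sec:alg}

\textsc{ModCB.U} has parameters $\gamma>0$ and $\kappa>0$. The values used
in~\cite{MK} are $\gamma=(d/T)^{1/3}$ and $\kappa=2/9$.
\begin{enumerate}
\item In the first $K$ rounds, play each arm once.
\item Before each later round $s$, apply the test below to the first $s-1$
rounds. If it rejects, switch permanently to a linear CB learner.
\item Otherwise, with probability $\nu_s=s^{-\kappa}$ \emph{explore} by playing
a uniformly random arm, and with the remaining probability play the arm chosen
by UCB.
\end{enumerate}

\paragraph{The test.}
Let $\mathcal W(t)$ be the set of exploration rounds up to time $t$, and let
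$n_t:=|\mathcal W(t)|$. For $s\in\mathcal W(t)$ put
$y_s:=G_{A_s,s}-\widehat\mu_{A_s,s}$. Here $\widehat\mu_{i,s}$ is the mean
reward of arm $i$ over earlier exploration rounds, or $0$ if the arm has not
yet been explored. Let
$\Sh_t:=\frac1{Kt}\sum_{s\le t}\sum_i\bm x_{i,s}\bm x_{i,s}^\top$, and let
$T_\gamma$ replace each eigenvalue $\lambda$ of a matrix by
$\max\{\lambda,\gamma\}$. The test rejects when $n_t\ge2$ and
\begin{equation}\label{eq:test}
\Eh_t:=\binom{n_t}{2}^{-1}\sum_{\substack{s,s'\in\mathcal W(t)\\ s<s'}}
y_sy_{s'}\,\bm x_{A_s,s}^\top T_\gamma(\Sh_t)^{-1}\bm x_{A_{s'},s'}
\ >\ \frac{Kt\,\beta}{n_t(n_t-1)} .
\end{equation}

The left side is the estimator of~\cite{MK}. For the right side, that paper
refers to the error bound in its Lemma~1, which cannot be used as printed. The
bound contains the term $\gamma^{-4}\|\bm\Sigma\Ts\|^2d/t$, where
$\bm\Sigma=\E\Sh_t$. This term involves the unknown $\Ts$. Moreover, for
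$\gamma=(d/T)^{1/3}$ and $\bm\Sigma=\bm I$, it is at least $1/\gamma$ times the
quantity $\Ts{}^\top\bm\Sigma\Ts$ being estimated. We use the computable level
in~\eqref{eq:test} instead.

\paragraph{The base learners.}
UCB~\cite{ACF} maximizes $\bar G_i+2\sqrt{L/k_i}$, where $k_i$ and $\bar G_i$
are the number and the mean of the rewards from arm $i$ in non-exploration
rounds. As in~\cite{MK}, the linear CB learner is a black box with near-optimal
regret. We start it afresh at the switch. We require that, with probability
$1-\delta/2$, its regret over at most $T$ rounds is bounded by
\begin{equation}\label{eq:lin}
R_{\mathrm{lin}}\lesssim\sqrt{(d+K)T\log T}\,\log(dKT/\delta).
\end{equation}
This is the usual guarantee for the layered version of
\textsc{LinUCB}~\cite{Auer,Chu}. Those papers assume unit-norm contexts and
bounded rewards, so Appendix~\ref{app:lin} checks it in the present model.

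\section{Main results}

\subsection{Universal model selection}

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and $0<\kappa\le1/4$. With probability at least $1-\delta$,
\textsc{ModCB.U} satisfies
\begin{align*}
R_T^S&\lesssim T^{1-\kappa}+\sqrt{KTL} &&\text{if }\Ts=\bm0,\\
R_T^C&\lesssim T^{1-\kappa}+T\sqrt{K\gamma}+L\sqrt K\,d^{1/4}T^{3/4}
+LK^{3/2}d^{1/4}T^{1/2+\kappa}+R_{\mathrm{lin}} &&\text{for any }\Ts.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (a) of the following corollary
contains Theorem~1 of~\cite{MK}, since $7/9<5/6$.

\begin{corollary}\label{cor:rates}
\textsc{ModCB.U} achieves the following rates with probability at least
$1-\delta$.
\begin{enumerate}
\item[(a)] For $\kappa=2/9$ and $\gamma=(d/T)^{1/3}$:\quad
$R_T^S=\Ot(T^{7/9})$ and $R_T^C=\Ot(d^{1/6}T^{5/6})$.
\item[(b)] For $\kappa=1/4$ and $0<\gamma\le(d/T)^{1/2}$:\quad
$R_T^S=\Ot(T^{3/4})$ and $R_T^C=\Ot(d^{1/4}T^{3/4})$.
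\end{enumerate}
\end{corollary}

\begin{proof}
The bounds on $R_T^S$ are immediate. If $d\le T$, substitute the parameters and
use $1/2+\kappa\le3/4$ and $\sqrt{dT}\le d^{1/4}T^{3/4}\le d^{1/6}T^{5/6}$. If
$d>T$, use instead that $|f_{i,s}|\le\sqrt{2L}$ for all $i,s$ with probability
at least $1-\delta$, in which case $R_T^C\le(2+2\sqrt{2L})T$.
\end{proof}

All these bounds are at most linear in $\log(1/\delta)$. The leading term in
(a) is $\sqrt K\,d^{1/6}T^{5/6}$, as in~\cite{MK}. The factor $K^{3/2}$
multiplies only the lower-order term $d^{1/4}T^{13/18}$.
Table~\ref{tab:rates} compares the rates.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Guarantee & $R_T^S$ & $R_T^C$ & Diversity assumed\\
\hline\hline
\textsc{OSOM}~\cite{OSOM} & $\sqrt T$ & $\sqrt{dT}$ & for every arm\\
\textsc{ModCB}~\cite{FKL19} & $T^{2/3}$ & $d^{1/3}T^{2/3}$ & on average over arms\\
\textsc{ModCB.U}~\cite{MK} & $T^{5/6}$ & $d^{1/6}T^{5/6}$ & none\\
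\textsc{ModCB.U}, Corollary~\ref{cor:rates}(a) & $T^{7/9}$ & $d^{1/6}T^{5/6}$ & none\\
\textsc{ModCB.U}, Corollary~\ref{cor:rates}(b) & $T^{3/4}$ & $d^{1/4}T^{3/4}$ & none\\
\hline
\end{tabular}
\caption{Model selection rates, up to logarithms and powers of $K$.}
\label{tab:rates}
\end{table}

\subsection{Why covariance concentration is unnecessary}

Stack all $Kt$ observed contexts as the rows of a matrix $\bm X$, and let
$\bm M:=Kt\,T_\gamma(\Sh_t)$. The only property of thresholding that we use is
the deterministic inequality
\begin{equation}\label{eq:sandwich}
\bm X^\top\bm X\ \preceq\ \bm M\ \preceq\ \bm X^\top\bm X+Kt\gamma\bm I .
\end{equation}
The left half makes the hat matrix $\bm X\bm M^{-1}\bm X^\top$ a contraction of
rank at most $d$. This bounds the noise in the test, however ill-conditioned
$\bm X$ is. The right half, applied in the single direction $\Ts$, shows that
the test detects a large value of $\|\bm X\Ts\|^2$. This empirical quantity
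directly bounds the regret caused by ignoring the contexts.

Since we condition on all contexts, it does not matter that $\Sh_t$ reuses the
contexts of the exploration rounds. The proof also covers the ridge variant
$\Sh_t+\gamma\bm I$ suggested in~\cite{MK}, which
satisfies~\eqref{eq:sandwich} as well.

\section{Discussion and future work}

In this analysis, thresholding serves only to make the sample covariance
invertible, and $\gamma$ may be arbitrarily small. Our noise bound ignores the
fact that exploration rounds are rare. It would be interesting to know whether
a bound that uses this fact yields $\alpha=1/3$ without diversity. We have not
addressed the other results of~\cite{MK}, on data-adaptive exploration and on
nested linear classes.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Set $\nu_s:=0$ for $s\le K$. Draw in advance, independently of everything else,
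the exploration indicators $E_s\sim\mathrm{Bernoulli}(\nu_s)$ and the
exploration arms $J_s\sim\mathrm{Unif}[K]$. We define $A_s$, $n_t$ and $\Eh_t$
through the run in which switching is disabled, which agrees with the real run
until the switch.

This run never consults the current contexts when it picks an arm. Hence the
successive exploration rewards of arm $i$ are iid with mean $\mu_i$, and after
centering they have variance proxy $2$. The same is true of its non-exploration
rewards. Let $\mathcal A$ be the event that
\begin{enumerate}
\item[(i)] $|f_{i,s}|\le\sqrt{2L}$ for all $i\in[K]$ and $s\in[T]$;
\item[(ii)] in each of these $2K$ reward sequences, for every $k$, the mean of
the first $k$ terms is within $2\sqrt{L/k}$ of the corresponding $\mu_i$;
\item[(iii)] $n_T\le\frac43T^{1-\kappa}+\sqrt{TL}$.
\end{enumerate}
The sub-Gaussian tail bound and Hoeffding's inequality give
$\Pr(\mathcal A^c)\le(2KT+4KT+1)e^{-L}\le\delta/4$. Define
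\[
Q_t:=\frac{n_t(n_t-1)}{Kt}\,\Eh_t,\qquad
F_t:=\sum_{s\le t}\sum_{i\in[K]}f_{i,s}^2,
\]
with $Q_t:=0$ if $n_t<2$. The test rejects exactly when $Q_t>\beta$.

\begin{lemma}\label{lem:test}
With probability at least $1-\delta/2$, the event $\mathcal A$ holds and, for
all $t\in[T]$:
\begin{enumerate}
\item[(a)] if $\Ts=\bm0$, then $Q_t\le\beta$;
\item[(b)] if $Q_t\le\beta$, then
$F_t\lesssim Kt\gamma+KL^2\sqrt{dt}+K^2\beta\,t^{2\kappa}$.
\end{enumerate}
\end{lemma}

We first deduce the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:test}. Let $\tau$ be the last round before
the switch, with $\tau=T$ if there is no switch. By (ii), if UCB selects an arm
$i$ from which it has $k$ rewards, then $\mu^*-\mu_i\le4\sqrt{L/k}$. Initial
rounds and exploration rounds cost at most $2$ each. Therefore
\begin{equation}\label{eq:ucb}
\sum_{s\le\tau}(\mu^*-\mu_{A_s})\le2K+2n_T+8\sqrt{KTL}
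\lesssim T^{1-\kappa}+\sqrt{KTL}.
\end{equation}
If $\Ts=\bm0$, then $\tau=T$ by (a), and~\eqref{eq:ucb} is the bound on
$R_T^S$.

For general $\Ts$, the contribution of the first $\tau$ rounds to $R_T^C$
exceeds the left side of~\eqref{eq:ucb} by at most
\[
2\sum_{s\le\tau}\max_i|f_{i,s}|\ \le\ 2\sqrt{TF_\tau}
\ \le\ 2\sqrt{T(F_{\tau-1}+2KL)}.
\]
The test before round $\tau$ did not reject, so $Q_{\tau-1}\le\beta$. By (b),
the last expression is
\[
\lesssim T\sqrt{K\gamma}+L\sqrt K\,d^{1/4}T^{3/4}
+LK^{3/2}d^{1/4}T^{1/2+\kappa}.
\]
The contexts and noise after the stopping time $\tau$ are independent of the
past. So the remaining rounds cost at most $R_{\mathrm{lin}}$, except with
probability $\delta/2$.
\end{proof}

The proof of Lemma~\ref{lem:test} uses one concentration statement, which we
prove at the end of this appendix.

\begin{lemma}\label{lem:conc}
Let $\bm\xi=(\bm\xi_1,\dots,\bm\xi_t)$ consist of independent blocks
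$\bm\xi_s\in\R^K$, each with variance proxy $\sigma^2$. Let $\bm B$ be a fixed
$Kt\times Kt$ matrix whose diagonal $K\times K$ blocks are zero, with
$\|\bm B\|_F^2\le d$. For any fixed $\bm u\in\R^{Kt}$, with probability at
least $1-7e^{-L}$,
\[
|\ip{\bm u,\bm\xi}|\le\sigma\sqrt{2L}\,\|\bm u\|,\qquad
\|\bm B\bm\xi\|\le2\sigma\sqrt{dL},\qquad
|\bm\xi^\top\bm B\bm\xi|\le6\sigma^2L\sqrt d .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Fix $t$, and split vectors in $\R^{Kt}$ into $t$ blocks of length $K$, one for
each round. With $\bm X$ and $\bm M$ as in~\eqref{eq:sandwich}, let
$\bm H:=\bm X\bm M^{-1}\bm X^\top$. Let $\bm D$ be the block-diagonal part of
$\bm H$, and let $\bm B:=\bm H-\bm D$. By~\eqref{eq:sandwich},
$\bm0\preceq\bm H\preceq\bm I$, and $\bm H$ has rank at most $d$. Hence
\begin{equation}\label{eq:hat}
\bm0\preceq\bm D\preceq\bm I,\qquad \|\bm B\|_{\mathsf{op}}\le1,\qquad
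\|\bm B\|_F^2+\|\bm D\|_F^2=\|\bm H\|_F^2\le d .
\end{equation}
Let $\bm y\in\R^{Kt}$ have block $y_s\bm e_{J_s}$ in exploration rounds and
block $\bm0$ in other rounds. The definition~\eqref{eq:test} then reads
\[
Q_t=\bm y^\top\bm B\bm y .
\]
Put $\bm f:=\bm X\Ts$, so that $F_t=\|\bm f\|^2$. Decompose
$\bm y=\bm m+\bm\xi+\bm b$ into signal, noise and centering error:
\[
\bm m_s:=\frac{\nu_s}{K}\bm f_s,\qquad
\bm\xi_s:=E_s(f_{J_s,s}+W_{J_s,s})\bm e_{J_s}-\bm m_s,\qquad
\bm b_s:=E_s(\mu_{J_s}-\widehat\mu_{J_s,s})\bm e_{J_s}.
\]
The rest of the proof has three steps.

\medskip
\noindent\emph{1. Bounding the error $\bm r:=\bm\xi+\bm b$.}
Condition on all the contexts, and suppose that they satisfy (i). Then $\bm B$
and $\bm m$ are fixed, and the blocks $\bm\xi_s$ are independent and centered.
For $\bm u\in\R^K$, the variable $E_su_{J_s}f_{J_s,s}$ has mean
$\ip{\bm u,\bm m_s}$ and absolute value at most $\sqrt{2L}\|\bm u\|$.
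Integrating over the noise first and then applying Hoeffding's lemma gives
$\E e^{\ip{\bm u,\bm\xi_s}}\le e^{(1+2L)\|\bm u\|^2/2}$. So
Lemma~\ref{lem:conc} applies with $\sigma^2=3L$. Except with probability
$7e^{-L}$,
\begin{equation}\label{eq:noise}
|\bm m^\top\bm B\bm\xi|\le\sqrt6\,L\|\bm B\bm m\|,\qquad
\|\bm B\bm\xi\|\le2L\sqrt{3d},\qquad
|\bm\xi^\top\bm B\bm\xi|\le18L^2\sqrt d .
\end{equation}
Remove the conditioning and take a union bound, using $7Te^{-L}\le\delta/4$.
With probability at least $1-\delta/2$, the event $\mathcal A$ holds
and~\eqref{eq:noise} holds for every $t\in[T]$. On this event, the remainder of
the proof is deterministic.

The first exploration of an arm contributes at most $1$ to $\|\bm b\|^2$. By
(ii), its $(k+1)$st exploration contributes at most $4L/k$. Thus
$\|\bm b\|^2\le K(1+4L(1+\log T))\le4KL^2$. With~\eqref{eq:hat}
and~\eqref{eq:noise}, this gives
\begin{align}
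|\bm r^\top\bm B\bm r|
&\le|\bm\xi^\top\bm B\bm\xi|+2\|\bm b\|\|\bm B\bm\xi\|+\|\bm b\|^2
\le(18+8\sqrt3+4)KL^2\sqrt d\le\beta,\label{eq:rr}\\
|\bm m^\top\bm B\bm r|
&\le(\sqrt6+2\sqrt K)L\|\bm B\bm m\|\le\sqrt\beta\,\|\bm B\bm m\|.\label{eq:mr}
\end{align}
If $\Ts=\bm0$, then $\bm y=\bm r$, and~\eqref{eq:rr} proves (a).

\medskip
\noindent\emph{2. Bounding $h:=\bm m^\top\bm H\bm m$ when the test does not
reject.}
Put $h_0:=\bm m^\top\bm D\bm m$. Since $\bm H^2\preceq\bm H$ and
$\bm D^2\preceq\bm D$, we have $\|\bm B\bm m\|^2\le2h+2h_0$.
By~\eqref{eq:rr}, \eqref{eq:mr} and the AM--GM inequality,
\[
Q_t=h-h_0+2\bm m^\top\bm B\bm r+\bm r^\top\bm B\bm r
\ \ge\ h-h_0-\tfrac14\|\bm B\bm m\|^2-5\beta
\ \ge\ \tfrac12h-\tfrac32h_0-5\beta .
\]
So $Q_t\le\beta$ implies $h\le3h_0+12\beta$.

By (i), $\|\bm m_s\|^2\le2L\nu_s^2/K$. Since $\kappa\le1/4$, we have
$\nu_s^4\le t^{1-4\kappa}/s$ for $s\le t$, and so
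$\sum_{s\le t}\nu_s^4\le Lt^{1-4\kappa}$. Applying Cauchy--Schwarz over the
blocks of $\bm D$,
\begin{equation}\label{eq:diag}
h_0\ \le\ \|\bm D\|_F\Big(\sum_{s\le t}\|\bm m_s\|^4\Big)^{1/2}
\ \le\ \frac{2L^{3/2}}{K}\,t^{-2\kappa}\sqrt{dt}.
\end{equation}

\medskip
\noindent\emph{3. Bounding $F_t$ in terms of $h$.}
We may assume $F_t>4K^2L+Kt\gamma$, since otherwise (b) already holds. The
first $K$ rounds then contribute at most $2K^2L\le F_t/2$ to $F_t$, and
$\nu_s\ge t^{-\kappa}$ for $K<s\le t$. Hence
$\ip{\bm m,\bm f}\ge t^{-\kappa}F_t/(2K)$. On the other hand, Cauchy--Schwarz
and the right half of~\eqref{eq:sandwich} give
\[
\ip{\bm m,\bm f}^2=\ip{\bm M^{-1/2}\bm X^\top\bm m,\ \bm M^{1/2}\Ts}^2
\ \le\ h\,(F_t+Kt\gamma)\ \le\ 2hF_t .
\]
Therefore $F_t\le8K^2t^{2\kappa}h$. If $Q_t\le\beta$, then
$h\le3h_0+12\beta$ and~\eqref{eq:diag} yield
\[
F_t\le48KL^{3/2}\sqrt{dt}+96K^2\beta\,t^{2\kappa},
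\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By independence, $\bm\xi$ has variance proxy $\sigma^2$. So the first bound
fails with probability at most $2e^{-L}$.

If a scalar $z$ has variance proxy $\sigma^2$ and $g$ is an independent
standard Gaussian, then
$\E e^{z^2/(4\sigma^2)}=\E e^{gz/(\sqrt2\sigma)}\le\E e^{g^2/4}=\sqrt2$. For a
nonzero matrix $\bm C$, the ratio $\|\bm C\bm\xi\|^2/\|\bm C\|_F^2$ is a convex
combination of the squares $\ip{\bm v,\bm\xi}^2$, where $\bm v$ ranges over the
normalized nonzero rows of $\bm C$. Jensen's inequality therefore gives
\begin{equation}\label{eq:square}
\E\exp\Big(\frac{\|\bm C\bm\xi\|^2}{4\sigma^2d}\Big)\le\sqrt2
\qquad\text{whenever }\|\bm C\|_F^2\le d .
\end{equation}
By Markov's inequality, the second bound fails with probability at most
$\sqrt2e^{-L}$.

For the third bound, let $\bm P$ project onto a uniformly random subset of the
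blocks, and put $\bm C:=\bm P\bm B(\bm I-\bm P)$. Then $\|\bm C\|_F^2\le d$.
Also $\bm B=4\E_{\bm P}\bm C$, because the diagonal blocks of $\bm B$ vanish.
Given $\bm P$, the vectors $\bm P\bm\xi$ and $\bm C\bm\xi$ depend on disjoint
sets of blocks and are thus independent. For $\lambda=\pm1/(6\sigma^2\sqrt d)$,
Jensen's inequality and~\eqref{eq:square} give
\[
\E e^{\lambda\bm\xi^\top\bm B\bm\xi}
\ \le\ \E e^{4\lambda\ip{\bm P\bm\xi,\bm C\bm\xi}}
\ \le\ \E e^{8\lambda^2\sigma^2\|\bm C\bm\xi\|^2}\ \le\ \sqrt2 .
\]
So the third bound fails with probability at most $2\sqrt2e^{-L}$. Finally,
$2+3\sqrt2<7$.
\end{proof}

\section{The linear base learner}\label{app:lin}

The regret bound for the linear learner is taken as known in~\cite{MK}. For
completeness, we check that the standard argument of Auer~\cite{Auer} and Chu
et al.~\cite{Chu} gives~\eqref{eq:lin} for sub-Gaussian contexts and noise.
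Nothing in this appendix is new.

Write the mean rewards as $\ip{\bm\phi_{i,s},\bm w}$, where
$\bm\phi_{i,s}:=\sqrt{K+1}\,(\bm e_i,\bm x_{i,s})\in\R^{d+K}$ and
$\|\bm w\|\le1$. Let $c:=1+2\sqrt L$ and $\ell^*:=\lceil\log_4T\rceil$. Each
level $\ell\in\{0,\dots,\ell^*\}$ keeps a set $\Psi_\ell$ of rounds, the matrix
$\bm V_\ell:=\bm I+\sum_{s\in\Psi_\ell}\bm\phi_{A_s,s}\bm\phi_{A_s,s}^\top$,
and the ridge estimate
$\widehat{\bm w}_\ell:=\bm V_\ell^{-1}\sum_{s\in\Psi_\ell}
\bm\phi_{A_s,s}G_{A_s,s}$.
In each round, start at level $0$ with all arms active, and break ties by arm
index.
\begin{itemize}
\item If an active arm has $\|\bm V_\ell^{-1/2}\bm\phi_{i,s}\|>2^{-\ell}$,
play it and add the round to $\Psi_\ell$.
\item Otherwise, discard the arms whose level-$\ell$ estimate is more than
$2c2^{-\ell}$ below the largest active estimate, and move to the next level.
After level $\ell^*$, play any active arm.
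\end{itemize}

Generate the noise from a separate iid sequence for each level. The rounds in
$\Psi_\ell$, and the arms played in them, are determined by the contexts and
the noise of lower levels. Given these,
$\ip{\bm\phi,\widehat{\bm w}_\ell-\bm w}$ is the sum of a bias of size at most
$\|\bm V_\ell^{-1/2}\bm\phi\|$ and a term with variance proxy
$\|\bm V_\ell^{-1/2}\bm\phi\|^2$. Its absolute value is thus at most
$c\|\bm V_\ell^{-1/2}\bm\phi\|$ for all arms, rounds and levels, except with
probability $2KT(\ell^*+1)e^{-2L}\le\delta/6$. Condition (i) of
Appendix~\ref{app:main} also fails with probability at most $\delta/6$. By
Markov's inequality, except with probability $\delta/6$,
\[
\Lambda:=\log\Big(1+\sum_{i,s}\|\bm\phi_{i,s}\|^2\Big)\lesssim\log(dKT/\delta).
\]

On these three events the best arm is never discarded, and an arm that survives
level $\ell$ has regret at most $4c2^{-\ell}$. A round in $\Psi_\ell$ therefore
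costs at most $8c2^{-\ell}$, where for $\ell=0$ we use (i). Each such round
multiplies $\det\bm V_\ell$ by more than $1+4^{-\ell}$, while
$\log\det\bm V_\ell\le(d+K)\Lambda$. Hence
$4^{-\ell}|\Psi_\ell|\le2(d+K)\Lambda$. Since $\sum_\ell|\Psi_\ell|\le T$, the
total regret is at most
\[
\sum_{\ell=0}^{\ell^*}8c2^{-\ell}|\Psi_\ell|+4c2^{-\ell^*}T
\ \le\ 8c\sqrt{2(d+K)\Lambda(\ell^*+1)T}+4c\sqrt T,
\]
which gives~\eqref{eq:lin}.

\end{document}
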